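\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\MaxSE}{\mathrm{MaxSE}}
\newcommand{\MeanSE}{\mathrm{MeanSE}}

\title{A Short Analysis of the Prefix-Sum Factorization\\ under Learning Rate Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the error of differentially private gradient descent when correlated noise is combined with a learning rate schedule. The main theorem of Kalinin and Andersson (FORC 2026) gives the MaxSE and MeanSE of the prefix-sum factorization up to constant factors, under either of two smoothness conditions on the schedule. Its proof treats the two conditions separately, and one of them requires a long calculation. We prove the theorem in under a page, covering both conditions with one application of the Cauchy--Schwarz inequality. The argument works under a weaker hypothesis and shows that the leading constant is $1/\pi$ for both errors. It also gives the corresponding multi-epoch upper bound.
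\end{abstract}

\section{Introduction}

Differential privacy~\cite{dwork} limits what a trained model can reveal about any one example. DP-SGD~\cite{abadi} achieves it by perturbing each clipped gradient independently. \emph{Matrix factorization} mechanisms correlate the perturbations, so that much of the noise cancels along the trajectory. For a constant learning rate the iterates are prefix sums of the gradients, and the square root of the prefix-sum matrix gives an explicit and nearly optimal mechanism~\cite{fhu,huu}.

A schedule turns these sums into weighted sums. The resulting workload is due to Denisov, McMahan, Rush, Smith and Thakurta~\cite{denisov}, and it also arises from time-varying clipping~\cite{belay}. Kalinin and Andersson~\cite{ka} determined the error incurred when the noise designed for prefix sums is kept under a schedule. Their result is restated as Theorem~\ref{thm:ka} below.

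Their proof, the only earlier one we know of, uses summation by parts to isolate a remainder and then bounds the remainder twice \cite[Appendix~E]{ka}. Under one smoothness condition it applies Young's convolution inequality. Under the other it expands the remainder as a double sum and splits this into diagonal, near and far ranges. These are estimated by integration by parts, an inverse hyperbolic sine integral and Stirling's bound.

We keep their summation by parts and replace both estimates by one inequality, proved in two displayed lines. The inequality and its method of proof are classical. The inequality follows by duality from the $\ell^2$ bound for Ces\`aro means of order $1/2$, due to Knopp and Hardy~\cite{knopp,hardy}. A version with the optimal weight is the dual of the case $\alpha=1/2$ of a theorem of \v{S}tampach and Waclawek \cite[Theorem~1.5]{sw}. The method is Schur's test~\cite{schur}. Our observation is that this one inequality suffices for the whole theorem. We prove it directly and assume none of these results.

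\paragraph*{Contributions:}
\begin{itemize}
\item We give a short proof of the main theorem of~\cite{ka}, with upper and lower estimates for both error measures. The whole proof is in Appendix~\ref{app:main}. Its only inputs are the textbook facts \eqref{eq:gf}--\eqref{eq:L} on central binomial coefficients.
\item The proof identifies the leading constant, which was left undetermined in~\cite{ka}. It replaces the two smoothness conditions by a single weaker one, which also admits short warm-up phases.
\item As a supplement, we derive the multi-epoch upper bound of~\cite{ka} from the same lemma, and we shorten the proof of their single-epoch lower bound.
\end{itemize}

\section{Background}

Let the rows of $G\in\mathbb{R}^{n\times d}$ be the clipped gradients, and let the workload $A\in\mathbb{R}^{n\times n}$ map them to the iterates. Given a factorization $A=BC$, the mechanism releases $B(CG+Z)$, where $Z$ is Gaussian noise scaled to the sensitivity of $C$. When each example participates once, the errors, normalized as in~\cite{ka}, are
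\begin{equation}\label{eq:errors}
\MaxSE(B,C)=\|B\|_{2\to\infty}\,\|C\|_{1\to2},\qquad
\MeanSE(B,C)=\tfrac{1}{\sqrt n}\|B\|_F\,\|C\|_{1\to2}.
\end{equation}
Here $\|C\|_{1\to2}$ is the largest Euclidean norm of a column of $C$. The factors $\|B\|_{2\to\infty}$ and $\|B\|_F/\sqrt n$ are the maximum and the root mean square of the Euclidean norms of the rows of $B$.

Let $A_1$ be the $n\times n$ lower triangular matrix of ones, and put $r_j=4^{-j}\binom{2j}{j}$. The binomial series and its square give
\begin{equation}\label{eq:gf}
\sum_{j\ge0}r_jx^j=\frac{1}{\sqrt{1-x}}\quad(|x|<1),
\qquad\qquad
\sum_{l=1}^{t}r_{t-l}\,r_{l-1}=1\quad(t\ge1).
\end{equation}
Thus $A_1^{1/2}$ is the lower triangular matrix with entries $(A_1^{1/2})_{m,l}=r_{m-l}$. We also use Wallis' integral and Wallis' inequalities (the last one for $j\ge1$):
\begin{equation}\label{eq:wallis}
\int_0^1\frac{x^{j-1/2}}{\sqrt{1-x}}\,dx=\pi r_j,
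\qquad\qquad
\frac{1}{\pi(j+1)}\le r_j^2\le\frac{1}{\pi j}.
\end{equation}
Summing the inequalities shows that $L_m:=\sum_{j=0}^{m-1}r_j^2$ satisfies
\begin{equation}\label{eq:L}
\frac{\log m}{\pi}\le L_m\le\frac{\log m}{\pi}+2 .
\end{equation}
Row $m$ of $A_1^{1/2}$ has norm $\sqrt{L_m}$, and $\|A_1^{1/2}\|_{1\to2}=\sqrt{L_n}$. All logarithms are natural.

\section{Method}

A \emph{schedule} is a sequence $\chi_1,\dots,\chi_n\in[\beta,1]$, where $n\ge2$ and $\beta>0$. It need not be monotone and may depend on $n$. Asymptotic statements refer to $n\to\infty$ with $\beta$ fixed. The workload and its \emph{prefix-sum factorization} are
\begin{equation}
A_\chi=A_1\,\mathrm{diag}(\chi_1,\dots,\chi_n)=B_\chi\times A_1^{1/2},
\qquad B_\chi=A_\chi A_1^{-1/2}.
\end{equation}
We measure the roughness of a schedule by a single number,
\begin{equation}\label{eq:V}
V=\sum_{t=1}^{n-1}t\,\Delta_t^2,\qquad\text{where }\Delta_t=|\chi_t-\chi_{t+1}|.
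\end{equation}
For a constant schedule, row $m$ of $B_\chi$ equals $\chi_m$ times row $m$ of $A_1^{1/2}$. We show that for every schedule these two vectors are at distance at most $\sqrt{\pi V}$. Both errors then follow from the triangle inequality.

\section{Results}

The following is the theorem we set out to prove.

\begin{theorem}[{Kalinin and Andersson \cite[Theorem~1]{ka}}]\label{thm:ka}
Fix $\beta,c>0$. Suppose that a schedule with values in $[\beta,1]$ satisfies one of
\begin{equation*}
\textup{(i)}\ \ \Delta_t\le\frac{c}{t(1+\log t)}\ \text{ for all }1\le t<n,
\qquad\qquad
\textup{(ii)}\ \ \sum_{t=1}^{n-1}\Delta_t^2=o\Big(\frac{\log n}{n}\Big).
\end{equation*}
Then
\begin{align*}
\MaxSE(B_\chi,A_1^{1/2})&=\Theta\left(\sqrt{\log n}\,\sqrt{\max_{m\in[n]}\chi_m^2\log m}\right),\\
\MeanSE(B_\chi,A_1^{1/2})&=\Theta\left(\sqrt{\log n}\,\sqrt{\frac1n\sum_{m=1}^n\chi_m^2\log m}\right).
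\end{align*}
\end{theorem}

Each of (i) and (ii) implies $V=o(\log n)$, and the proof needs nothing more. It gives the following sharper statement.

\begin{theorem}\label{thm:main}
Fix $\beta>0$. If a schedule with values in $[\beta,1]$ has $V=o(\log n)$, then
\begin{align*}
\MaxSE(B_\chi,A_1^{1/2})&=\frac{1+o(1)}{\pi}\,\sqrt{\log n}\,\sqrt{\max_{m\in[n]}\chi_m^2\log m},\\
\MeanSE(B_\chi,A_1^{1/2})&=\frac{1+o(1)}{\pi}\,\sqrt{\log n}\,\sqrt{\frac1n\sum_{m=1}^n\chi_m^2\log m}.
\end{align*}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. The hypothesis of Theorem~\ref{thm:main} is strictly weaker than that of Theorem~\ref{thm:ka}. For example, let the schedule rise linearly from $\beta<1$ to $1$ in $w$ steps, and fall linearly back to $\beta$ in the remaining $n-1-w\ge n/2$ steps. Then $V\le 1+n/(n-1-w)\le3$. For $w=\lfloor\sqrt n\rfloor$, however, $\Delta_w=(1-\beta)/w$ violates (i), and $\sum_t\Delta_t^2\ge(1-\beta)^2/w$ violates (ii).

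The remaining results are supplementary and are not used in the proof of Theorems~\ref{thm:ka} and~\ref{thm:main}. To compare the constant $1/\pi$ with the best possible one, we recall the general lower bound. Appendix~\ref{app:lower} proves its two parts together.

\begin{theorem}[{Kalinin and Andersson \cite[Section~4]{ka}}]\label{thm:lower}
Let $\chi_1,\dots,\chi_n>0$ and $\mu_t=\min_{j\le t}\chi_j$. For every factorization $A_\chi=BC$ and every $t\in[n]$,
\begin{equation*}
\MaxSE(B,C)\ge\frac{\mu_t}{\pi}\log t,\qquad
\MeanSE(B,C)\ge\frac{\mu_t}{\pi}\sqrt{\frac tn}\,\log t .
\end{equation*}
\end{theorem}

Appendix~\ref{app:rates} evaluates these expressions for the four decays studied in~\cite{ka}.

\begin{corollary}\label{cor:rates}
Fix $\beta\in(0,1)$ and $\gamma\ge1$. For each decay in Table~\ref{tab:rates}, the errors of the prefix-sum factorization are $(\kappa+o(1))\frac{\log n}{\pi}$, with $\kappa$ as listed. In each case its MaxSE is within a factor $1+o(1)$ of the optimum over all factorizations.
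\end{corollary}

\begin{table}[ht]
\centering
\caption{The constant $\kappa$ of Corollary~\ref{cor:rates}. We abbreviate $x=(t-1)/(n-1)$.}
\label{tab:rates}
\medskip
\begin{tabular}{llcc}
\toprule
\textbf{Decay} & $\chi_t$ & \textbf{MaxSE} & \textbf{MeanSE}\\
\midrule
Exponential & $\beta^{x}$ & $1$ & $\sqrt{(1-\beta^2)/(2\log(1/\beta))}$\\[3pt]
Linear & $1-(1-\beta)x$ & $1$ & $\sqrt{(1+\beta+\beta^2)/3}$\\[3pt]
Cosine & $\beta+\frac{1-\beta}{2}(1+\cos\pi x)$ & $1$ & $\sqrt{(3+2\beta+3\beta^2)/8}$\\[3pt]
Polynomial & $\beta+(1-\beta)\frac{(n/t)^\gamma-1}{n^\gamma-1}$ & $\beta$ & $\beta$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Multi-participation}

Now let an example contribute to as many as $k=\lceil n/b\rceil$ steps, any two of them at least $b$ apart. The sensitivity $\mathrm{sens}_{k,b}(C)$ is the supremum of $\|C(G-G')\|_F$ over inputs that differ only in such a set of rows, by at most $1$ in norm per row. The error becomes
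\[
\mathcal{E}(B,C)=\tfrac{1}{\sqrt n}\|B\|_F\,\mathrm{sens}_{k,b}(C).
\]

The banded inverse square root $C_1^p$ of Kalinin, McKenna, Upadhyay and Lampert~\cite{bisr} is the matrix whose inverse agrees with $A_1^{-1/2}$ at the entries $(t,l)$ with $0\le t-l<p$ and vanishes elsewhere. Put $B_\chi^p=A_\chi(C_1^p)^{-1}$. The sensitivity of $C_1^p$ does not involve the schedule. Like~\cite{ka}, we take from the proof of \cite[Theorem~4]{bisr} the bound
\begin{equation}\label{eq:sens}
\mathrm{sens}_{k,b}(C_1^p)=\mathcal{O}\Big(\sqrt{k\log p+kp/b}\Big)\qquad(2\le p\le n).
\end{equation}
Appendix~\ref{app:multi} estimates the factor that does involve the schedule. This gives the upper bound of \cite[Section~4.1]{ka} under the weaker hypothesis.

\begin{theorem}\label{thm:multi}
Assume the hypotheses of Theorem~\ref{thm:main}, let $2\le p\le n$, and put
\[
T_m=\chi_m^2\log\min\{m,p\}+\frac1p\sum_{t=p}^{m-1}\chi_t^2 .
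\]
Then $\|B_\chi^p\|_F^2=\Theta\big(\sum_{m=1}^nT_m\big)$ uniformly in $p$, and hence
\begin{equation*}
\mathcal{E}(B_\chi^p,C_1^p)=\mathcal{O}\left(\sqrt{\frac kn\Big(\log p+\frac pb\Big)\sum_{m=1}^nT_m}\right).
\end{equation*}
\end{theorem}

\section{Conclusion and Future Directions}

Under a schedule, each row of the left factor stays within $\sqrt{\pi V}$ of a rescaled row of $A_1^{1/2}$. This determines both errors of the prefix-sum factorization, with their leading constants, whenever $V=o(\log n)$ and $\beta$ is fixed.

We have not revisited the learning-rate-aware factorization of~\cite{ka}, their square root of $A_\chi$, or their multi-epoch lower bound. For the four decays with fixed $\beta$, Corollary~\ref{cor:rates} shows that no factorization improves the leading term of MaxSE. We do not determine the optimal leading constant for MeanSE.

\clearpage
\appendix

\section{Single-participation: Prefix-sum factorization}\label{app:main}

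\begin{lemma}\label{lem:key}
For $l\in[n]$ let $E_l=\sum_{t=l}^{n-1}r_{t-l}\Delta_t$. Then
\begin{equation*}
\big|(B_\chi)_{m,l}-\chi_mr_{m-l}\big|\le E_l\quad(1\le l\le m\le n),
\qquad\text{and}\qquad
\sum_{l=1}^nE_l^2\le\pi V .
\end{equation*}
\end{lemma}

\begin{proof}
Let $a_t$ denote row $t$ of $A_1$. By telescoping, row $m$ of $A_\chi$ is $\chi_ma_m+\sum_{t<m}(\chi_t-\chi_{t+1})a_t$. Multiplication on the right by $A_1^{-1/2}$ turns $a_t$ into row $t$ of $A_1^{1/2}$. Hence
\[
(B_\chi)_{m,l}=\chi_mr_{m-l}+\sum_{t=l}^{m-1}(\chi_t-\chi_{t+1})\,r_{t-l},
\]
which gives the first claim. For the second, write $1/t=\int_0^1x^{t-1}\,dx$. By \eqref{eq:gf} and \eqref{eq:wallis},
\[
\sum_{t\ge l}\frac{r_{t-l}}{t}=\int_0^1\frac{x^{l-1}}{\sqrt{1-x}}\,dx\le\int_0^1\frac{x^{l-3/2}}{\sqrt{1-x}}\,dx=\pi r_{l-1}.
\]
The Cauchy--Schwarz inequality, this bound, and the second identity in \eqref{eq:gf} now give
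\[
\sum_{l=1}^nE_l^2
\le\sum_{l=1}^{n}\Big(\sum_{t=l}^{n-1}\frac{r_{t-l}}{t}\Big)\Big(\sum_{t=l}^{n-1}r_{t-l}\,t\Delta_t^2\Big)
\le\pi\sum_{t=1}^{n-1}t\Delta_t^2\sum_{l=1}^{t}r_{t-l}\,r_{l-1}
=\pi V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u_m$ be the norm of row $m$ of the lower triangular matrix $B_\chi$, and let $v_m=\chi_m\sqrt{(\log m)/\pi}$. Lemma~\ref{lem:key} and the triangle inequality give $|u_m-\chi_m\sqrt{L_m}|\le\sqrt{\pi V}$. Together with \eqref{eq:L} and $\chi_m\le1$, this yields
\[
\max_{m\in[n]}|u_m-v_m|\le\sqrt{\pi V}+\sqrt2=o\big(\sqrt{\log n}\big).
\]
Let $N$ be either the maximum norm or the root mean square norm on $\mathbb{R}^n$. In both cases $|N(u)-N(v)|\le\max_m|u_m-v_m|$. Moreover, since $n!\ge n^{n/2}$,
\[
N(v)^2\ge\frac{\beta^2\log n!}{\pi n}\ge\frac{\beta^2\log n}{2\pi}.
\]
Therefore $N(u)=(1+o(1))N(v)$. By \eqref{eq:errors}, MaxSE and MeanSE equal $N(u)\sqrt{L_n}$ for the two choices of $N$, and $L_n=(1+o(1))(\log n)/\pi$ by \eqref{eq:L}.
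\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ka}]
Condition (i) gives $V\le c^2\sum_{t\ge1}\frac{1}{t(1+\log t)^2}=\mathcal{O}(1)$. Condition (ii) gives $V\le n\sum_{t<n}\Delta_t^2=o(\log n)$. In either case Theorem~\ref{thm:main} applies.
\end{proof}

\section{Single-participation: Lower bounds}\label{app:lower}

We start from the same nuclear norm estimate as~\cite{ka}. The $t\times t$ prefix-sum matrix $A_1^{(t)}$ has singular values $\frac12\csc\frac{(2i-1)\pi}{4t+2}$ for $i\in[t]$; see~\cite{huu}. Since $\sin y\le y$, the $i$-th of them is at least $t/(\pi i)$. Their sum therefore satisfies $\|A_1^{(t)}\|_*\ge\frac t\pi\log t$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B'$ consist of the first $t$ rows of $B$. Let $C'$ consist of the first $t$ columns of $C$, with column $j$ divided by $\chi_j$. Then $B'C'=A_1^{(t)}$, so
\[
\frac t\pi\log t\le\|B'C'\|_*\le\|B'\|_F\|C'\|_F\le\|B'\|_F\,\frac{\sqrt t}{\mu_t}\,\|C\|_{1\to2}.
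\]
The two claims follow from $\|B'\|_F\le\sqrt t\,\|B\|_{2\to\infty}$ and $\|B'\|_F\le\|B\|_F$, respectively.
\end{proof}

\section{Single-participation: Specific learning rates}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Since $n!\ge(n/e)^n$, we have $0\le\frac1n\sum_{m=1}^n\log(n/m)\le1$. Thus every schedule satisfies
\begin{equation}\label{eq:mean}
\frac1n\sum_{m=1}^n\chi_m^2\log m=\frac{\log n}{n}\sum_{m=1}^n\chi_m^2+\mathcal{O}(1).
\end{equation}

\textbf{Exponential, linear and cosine decay.} Here $\chi_t=f\big(\frac{t-1}{n-1}\big)$ for a fixed decreasing Lipschitz function $f$ with $f(0)=1$. Hence $\Delta_t=\mathcal{O}(1/n)$ and $V=\mathcal{O}(1)$, so Theorem~\ref{thm:main} applies. At $t=\lceil n/\log n\rceil$ we have $\mu_t=\chi_t\to1$ and $\log t\sim\log n$. This gives $\kappa=1$ for MaxSE, and Theorem~\ref{thm:lower} at this $t$ gives the matching lower bound. For MeanSE, \eqref{eq:mean} and convergence of Riemann sums give $\kappa^2=\int_0^1f(x)^2\,dx$, which evaluates to the entries of the table.

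\textbf{Polynomial decay.} Here $\Delta_t=\mathcal{O}(t^{-\gamma-1})$, so again $V=\mathcal{O}(1)$. From $0\le\chi_m-\beta\le m^{-\gamma}$ we get $\chi_m^2\log m=\beta^2\log m+\mathcal{O}(1)$, and hence $\kappa=\beta$ for both errors. Theorem~\ref{thm:lower} at $t=n$ gives the matching lower bound.
\end{proof}

\section{Multi-participation: Prefix-sum factorization}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The matrix $B_\chi^p$ is lower triangular, and each of its entries already occurs in the same column of $B_\chi$. Indeed, for $l\le m$ and $s=\min\{m,\,l+p-1\}$,
\[
(B_\chi^p)_{m,l}=\sum_{t=l}^{s}\chi_t\,(A_1^{-1/2})_{t,l}=(B_\chi)_{s,l}.
\]
By Lemma~\ref{lem:key} this entry is within $E_l$ of $\chi_sr_{s-l}$. Summing $(\chi_sr_{s-l})^2$ over $l\le m$ gives
\[
P_m:=\chi_m^2L_{\min\{m,p\}}+r_{p-1}^2\sum_{t=p}^{m-1}\chi_t^2 .
\]
The triangle inequality for the Frobenius norm and the bound $\sum_lE_l^2\le\pi V$ therefore yield
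\[
\left|\frac{\|B_\chi^p\|_F}{\sqrt n}-\sqrt{\frac1n\sum_{m=1}^nP_m}\right|\le\sqrt{\pi V}=o\big(\sqrt{\log n}\big).
\]
By \eqref{eq:wallis} we have $\frac1{\pi p}\le r_{p-1}^2\le\frac1p$, and with \eqref{eq:L} this gives $T_m/\pi\le P_m\le T_m+2$. Also $T_m\ge\beta^2\log m$, because $\log p+\frac{m-p}{p}\ge\log m$ when $m>p$. Hence $\frac1n\sum_mT_m\ge\frac{\beta^2}{2}\log n$, and both additive errors are negligible uniformly in $p$. This proves $\|B_\chi^p\|_F^2=\Theta\big(\sum_mT_m\big)$. The bound on $\mathcal{E}$ follows from \eqref{eq:sens}.
\end{proof}

\end{document}
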